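\documentclass{article}
\usepackage{a4wide}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\noindent\textbf{Proof\/}.}{$\Box$ \vspace{1mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relc}{\mathbf{C}}
\newcommand{\pow}{\wp}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\ind}{\mathrm{Ind}}
\newcommand{\tup}[1]{\overline{#1}}

\begin{document}

\title{Peek Arc Consistency and Pinnable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Bodirsky and Chen characterized the constraint languages, finite or infinite,
that are decided by peek arc consistency. We prove their theorem in full by one
chain of equivalences. This proof is shorter than theirs, but it rests on the
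same property of products. We also give a different and simpler proof of their
theorem that peek arc consistency decides every finite language with a
slice-semilattice polymorphism. That proof merges the outcomes of two peeks
into one, and does not use the characterization.
\end{quote}
\end{abstract}

\section{Introduction}

\paragraph{Background.}
In a \emph{constraint satisfaction problem (CSP)}, one seeks values for
finitely many variables subject to constraints drawn from a fixed
\emph{constraint language} $\relb$. \emph{Arc consistency} relaxes this task by
allowing each variable a nonempty set of values. The relaxed solutions are the
homomorphisms to a structure $\pow(\relb)$ whose elements are such
sets~\cite{FederVardi,DalmauPearson}. \emph{Peek arc consistency (PAC)},
introduced by Bodirsky and Chen~\cite{BC}, asks for more: every variable must
receive a single value in some relaxed solution.

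The main theorem of~\cite{BC} is an algebraic characterization of the languages
for which this test is exact. Its principal application there is to finite
languages with a slice-semilattice polymorphism, a class that includes 2-SAT.

\paragraph{Pinnable sets.}
Call a set of variables \emph{pinnable} if one relaxed solution gives a single
value to each of its members. An instance passes PAC when pinnable sets cover
its variables, and it is satisfiable when one such set suffices. Both theorems
can be read off from this description. A cover by $n$ pinnable sets amounts to
a homomorphism to the $n$th test structure of the characterization. A
slice-semilattice polymorphism of a finite language makes the pinnable sets
closed under union.

The gain is not the same in the two cases. The original proof of the
characterization~\cite[Theorem~10]{BC}, which is the only earlier proof known
to us, is already brief. Ours treats both directions at once and needs no
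expansions of the signature. However, both proofs rely on the fact that a
homomorphism to a product is a tuple of homomorphisms. For this theorem we
therefore offer a shorter form of the argument, and fall short of a simpler
underlying idea. For the slice-semilattice
theorem~\cite[Theorem~16]{BC}, the argument itself changes. One binary
operation replaces the characterization, the family of test structures, and
the two recursively defined sequences that the original proof has to match.

\paragraph{Related work.}
Chen, Dalmau, and Gru{\ss}ien~\cite{CDG} restate the characterization for
finite languages and adapt its proof to singleton arc consistency; for recent
characterizations of singleton algorithms, see Zhuk~\cite{Zhuk}. The closest
precursor of our merging argument is~\cite[Theorem~19]{CDG}. There, a map
$\pow(\relb)\times\relb\to\relb$ due to Chen and Dalmau~\cite{CD} is nested $n$
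times, the result is shown to be independent of a starting value, and the
characterization is invoked. We use the same kind of map, but apply it to a
whole set of starting values. Slice-semilattice operations come
from~\cite{CD}, and the way we fold them over a set is taken from~\cite{BC}.

Two further ideas are borrowed. The hypothesis of Theorem~\ref{thm:merge} is a
form of binary absorption in the sense of Barto and Kozik~\cite{BK}, without
idempotence. The passage between covers and maps into a power parallels
Whitehead's description of Lusternik--Schnirelmann category (see~\cite{BH}).
Our three theorems are proved from the definitions alone.

\section{Preliminaries}

\paragraph{Structures.}
All structures are relational, and structures that occur together share a
signature. A structure $\relb$ has a nonempty universe $B$ and a relation
$R^{\relb}\subseteq B^k$ for each symbol $R$ of arity $k\geq 1$. It is
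\emph{finite} if $B$ is. A \emph{substructure} is obtained by restricting all
relations to a nonempty subset of the universe. The power $\relb^n$ has
universe $B^n$, and a relation holds in it when it holds in each of the $n$
coordinates. For $C\subseteq B^k$, we write $\pi_j C$ for the set of $j$th
entries of the tuples in $C$.

\paragraph{Homomorphisms and polymorphisms.}
A \emph{homomorphism} from $\rela$ to $\relb$ is a map $A\to B$ that, applied
entrywise, sends each $R^{\rela}$ into $R^{\relb}$. We write $\rela\to\relb$ if
there is one. The problem $\csp(\relb)$ asks whether a given finite structure
$\rela$ satisfies $\rela\to\relb$. An $n$-ary \emph{polymorphism} of $\relb$ is
a homomorphism from $\relb^n$ to $\relb$.

\section{Peek Arc Consistency}

The elements of the structure $\pow(\relb)$ are the nonempty subsets of $B$,
and its relations are
$$R^{\pow(\relb)}=\{(\pi_1C,\ldots,\pi_kC)\mid
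\emptyset\neq C\subseteq R^{\relb}\}.$$

\begin{definition}
A homomorphism $h$ from $\rela$ to $\pow(\relb)$ \emph{pins} an element
$a\in A$ if $h(a)$ is a singleton. A set $X\subseteq A$ is \emph{pinnable} if
one such homomorphism pins all elements of $X$.
\end{definition}

In these terms, the definitions of~\cite{BC} read as follows.

\begin{definition}
The pair $(\rela,\relb)$ has the \emph{peek arc consistency condition (PACC)}
if each $a\in A$ is pinned by some homomorphism from $\rela$ to $\pow(\relb)$.
PAC \emph{decides} $\csp(\relb)$ if $\rela\to\relb$ for every finite $\rela$
such that $(\rela,\relb)$ has the PACC.
\end{definition}

\section{Algebraic Characterization}

Let $\ind(\pow(\relb)^n)$ be the substructure of $\pow(\relb)^n$ formed by the
tuples that have a singleton among their coordinates.

\begin{theorem}[Bodirsky and Chen]\label{thm:main}
For a finite or infinite structure $\relb$, PAC decides $\csp(\relb)$ if and
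only if $\relc\to\relb$ for every $n\geq1$ and every finite substructure
$\relc$ of $\ind(\pow(\relb)^n)$.
\end{theorem}

\begin{pf}
For every finite structure $\rela$,
\begin{align*}
&(\rela,\relb)\text{ has the PACC}\\
\iff{}&\text{finitely many homomorphisms }
  h_1,\ldots,h_n\colon\rela\to\pow(\relb)\text{ together pin all of }A\\
\iff{}&\rela\to\ind(\pow(\relb)^n)\text{ for some }n\\
\iff{}&\rela\to\relc\text{ for some finite substructure }\relc
  \text{ of some }\ind(\pow(\relb)^n).
\end{align*}
The first and last steps hold because $A$ is finite. The middle step reads
$(h_1,\ldots,h_n)$ as one map into $\pow(\relb)^n$. So PAC decides
$\csp(\relb)$ exactly when every finite structure that maps to such a $\relc$
maps to $\relb$, that is, when every such $\relc$ maps to $\relb$.
\end{pf}

\begin{remark}
{\rm The last two steps preserve $n$, and the target of the final homomorphism
plays no role. Hence, for each fixed $n$ and each structure $\relb'$, all finite
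substructures of $\ind(\pow(\relb)^n)$ map to $\relb'$ if and only if every
finite structure covered by $n$ pinnable sets (with respect to $\relb$) maps to
$\relb'$.}
\end{remark}

\section{Tractability by PAC}

\paragraph{Merging two peeks.}
The following criterion is independent of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:merge}
Let $\relb$ be a finite or infinite structure. Suppose that $\pow(\relb)$ has a
binary polymorphism $m$ such that $m(S,T)$ is a singleton whenever $S$ or $T$
is. Then PAC decides $\csp(\relb)$.
\end{theorem}

\begin{pf}
If $h$ and $h'$ are homomorphisms from $\rela$ to $\pow(\relb)$, then so is
$a\mapsto m(h(a),h'(a))$, and it pins every element pinned by $h$ or by $h'$.
Thus the union of two pinnable sets is pinnable. If $\rela$ is finite and
$(\rela,\relb)$ has the PACC, it follows that $A$ is pinnable, say by
$a\mapsto\{g(a)\}$. Then $g$ is a homomorphism from $\rela$ to $\relb$, since
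$(\{b_1\},\ldots,\{b_k\})\in R^{\pow(\relb)}$ implies
$(b_1,\ldots,b_k)\in R^{\relb}$.
\end{pf}

\paragraph{Slice-semilattice operations.}
An operation $f\colon B^3\to B$ is a \emph{slice-semilattice} operation if, for
each $b\in B$, the operation $x\oplus_b y=f(x,y,b)$ is associative,
commutative, and idempotent. For a finite nonempty set $S\subseteq B$, let
$\oplus_bS$ be the result of combining the elements of $S$ by $\oplus_b$. Order
and repetitions do not affect this result.

\begin{theorem}[Bodirsky and Chen]\label{thm:slice}
If a finite structure $\relb$ has a slice-semilattice polymorphism $f$, then
PAC decides $\csp(\relb)$.
\end{theorem}

\begin{pf}
We apply Theorem~\ref{thm:merge} to
$$m(S,T)=\{\oplus_bS\mid b\in T\}.$$
This set is a singleton if $T$ is, and it equals $S$ if $S$ is a singleton. To
see that $m$ is a polymorphism, let $C,D\subseteq R^{\relb}$ be nonempty. For
$\tup d\in D$, combining the tuples of $C$ by
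$(\tup x,\tup y)\mapsto f(\tup x,\tup y,\tup d)$ gives
$$(\oplus_{d_1}\pi_1C,\ldots,\oplus_{d_k}\pi_kC)\in R^{\relb}.$$
As $\tup d$ ranges over $D$, these tuples form a nonempty subset of $R^{\relb}$
whose $j$th projection is $m(\pi_jC,\pi_jD)$ for every $j$.
\end{pf}

For instance, the Boolean majority operation preserves all binary Boolean
relations, and its two slices are conjunction and disjunction. So PAC decides
2-SAT.

\paragraph{A language beyond look-ahead arc consistency.}
Chen, Dalmau, and Gru{\ss}ien~\cite[Theorem~20]{CDG} show that the following
language is solved by PAC, but by neither arc consistency nor the look-ahead
arc consistency algorithm of~\cite{CD}. Theorem~\ref{thm:merge} covers it as
well. The operation below is adapted from their $n$-ary maps.

\begin{example}
{\rm Let $\relb$ have universe $\{0,1,2\}$, the unary relations $\{0\}$,
$\{1\}$, $\{2\}$, and
$$R_1^{\relb}=(\{0,1\}\times\{0,1,2\})\setminus\{(0,0)\},\qquad
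R_2^{\relb}=\{(0,0),(1,2),(2,1)\}.$$
Let $m(S,T)$ be the first singleton in the list
$S\cap\{1,2\},\ T\cap\{1,2\},\ S,\ T$, or $\{1,2\}$ if there is none. Then
$m(S,T)$ is a singleton whenever $S$ or $T$ is.

The operation $m$ preserves the unary relations of $\pow(\relb)$ because
$m(\{b\},\{b\})=\{b\}$. It preserves $R_2^{\pow(\relb)}$ because it commutes
with exchanging $1$ and $2$. Now let $(S,S'),(T,T')\in R_1^{\pow(\relb)}$, so
that $S,T\subseteq\{0,1\}$. If $1\in S\cup T$, then $m(S,T)=\{1\}$. Otherwise
$S=T=m(S,T)=\{0\}$, and then $S'$, $T'$, and hence $m(S',T')$ are contained in
$\{1,2\}$. In both cases $m(S,T)\times m(S',T')\subseteq R_1^{\relb}$. So $m$
preserves $R_1^{\pow(\relb)}$, and PAC decides $\csp(\relb)$.}
\end{example}

\end{document}
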